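# How much can weighting improve projection estimators in a heteroskedastic model? An exact Kantorovich inequality for nested polynomial spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider univariate heteroskedastic regression on nested spaces of weighted polynomials, such as the Hermite and Laguerre spaces. When the variance function $\sigma^2$ is unbounded, ordinary least squares can be arbitrarily less efficient than weighted least squares of the same dimension. We determine the exact worst case, over all designs, of the ratio of their covariance eigenvalues when the weighted estimator has $d$ more basis functions. If $\sigma$ is a nondecreasing function of $|x|$ and $\sigma(x)/|x|^d$ is nonincreasing in $|x|$, this ratio is one, so that knowing $\sigma$ is worth at most $d$ dimensions. For such $\sigma$ and Gaussian noise, the bias-variance bound of Comte and Genon-Catalot is a minimax lower bound, up to a factor independent of the design. Under further regularity and stability conditions, we find the exact minimax constant, which lies between $\pi/4$ and $1$ times that of their bound.

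**Keywords:** Heteroskedastic regression. Kantorovich inequality. Minimax lower bound. Projection estimator. Weighted least squares.

## 1. Introduction

Let $(X_i,Y_i)_{1\le i\le n}$ follow the model
$$Y_i=b(X_i)+\sigma(X_i)\varepsilon_i. \tag{1}$$
The $X_i$ are i.i.d. with density $f$ on $A\subset\mathbb R$. The $\varepsilon_i$ are i.i.d., centered, of variance one and independent of the $X_i$. Comte and Genon-Catalot (2020), hereafter [CG], estimate $b$ by ordinary least squares on an $m$-dimensional space $S_m$, allowing both $A$ and $\sigma$ to be unbounded. Their variance term is $V_m/n$, where
$$V_m=\mathrm{Tr}\big(\Psi_m^{-1}\Psi_{m,\sigma^2}\big),\qquad \Psi_{m,h}=\Big(\int\varphi_j\varphi_k\,hf\Big)_{0\le j,k<m},\qquad \Psi_m=\Psi_{m,1},$$
and $(\varphi_j)_{j<m}$ is a basis of $S_m$. They leave open the optimal rate and a corresponding lower bound.

There is a clear reason to doubt that $V_m$ is optimal. The selection procedure of [CG] takes $\sigma$ as known, yet their contrast does not use it. Weighting by $\sigma^{-2}$ replaces $V_m$ by
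$$G_m=\mathrm{Tr}\big(\Psi_m\Psi_{m,\sigma^{-2}}^{-1}\big)\le V_m.$$
By the Kantorovich inequality (see Marshall and Olkin, 1990), the supremum of $V_m/G_m$ over designs and dimensions is $\psi(\sup\sigma^2/\inf\sigma^2)$, where
$$\psi(\kappa)=\frac{(1+\kappa)^2}{4\kappa}.$$
This supremum is infinite whenever $\sigma$ is unbounded.

We show that a small shift of the dimension can remove the whole loss. For the two unbounded examples of [CG], $\sigma^2(x)\propto|x|$ and $\sigma^2(x)\propto1+x^2$, and for the Hermite or Laguerre basis,
$$V_{m-1}\le G_m\le V_m \tag{2}$$
for every $m$ and every design for which these quantities are defined. This includes the empirical design, with no stability condition. More generally, for arbitrary $\sigma$ and every shift $d$, we identify the best constant in the eigenvalue form of (2). For a broad class of $\sigma$, its limit as $d\to\infty$ is $\psi(\kappa)$, where $\kappa$ measures the *local* oscillation of $\sigma^2$.

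The efficiency of least squares has a long history. Bloomfield and Watson (1975) and Knott (1975) give sharp bounds over arbitrary regressors. Wiens (2025) proves that ordinary least squares is minimax over certain classes of covariances, and Bryan *et al.* (2024) study which approximate weights improve on it. These works compare estimators of equal dimension. For a fixed regular design on a compact interval, the asymptotics of Christoffel functions (Máté *et al.*, 1991) give $V_m\sim G_m$ when $\sigma$ is bounded above and below, but not uniformly in the design. Exact minimax constants in heteroskedastic regression on a compact interval are due to Efromovich and Pinsker (1996) and Galtchouk and Pergamenshchikov (2009). To our knowledge, the shifted inequality, its converse, and the exact minimax constant with unbounded variance on a non compact set are new.

Section 2 compares the two variances on fixed spaces. Section 3 derives lower bounds for all estimators over the smoothness classes of [CG], and then the exact minimax constant. Examples are in Section 4 and remarks in Section 5. Section 6 contains the proofs and Section 7 the external tools.

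## 2. Weighting on a fixed space

Throughout, $A$ is a Borel set, $w:A\to(0,\infty)$ is continuous, and
$$S_m=\{wp:\ p\text{ a real polynomial},\ \deg p<m\},\qquad S_0=\{0\}.$$
The Hermite and Laguerre spaces correspond to $w(x)=e^{-x^2/2}$ and $w(x)=e^{-x}$. The function $\sigma:A\to(0,\infty)$ is Borel and satisfies:

**(A0)** For all $x\in A$ and $\eta>0$, the set $\{y\in A:|y-x|+|\sigma(y)-\sigma(x)|<\eta\}$ has positive Lebesgue measure.

This can always be arranged by deleting a null set from $A$.

### 2.1. The two variance terms

A *design* is a probability $\mu$ on $A$. We write $\|\cdot\|_\mu$ for the norm of $\mathbb L^2(\mu)$, $\|\cdot\|_f$ if $\mu=f\,dx$, and $\|\cdot\|_n$ if $\mu$ is the empirical measure of the $X_i$. Whenever $\mu$ is used with $S_m$, we require that it is not carried by fewer than $m$ points, and that $\|t\|_\mu+\|\sigma t\|_\mu<\infty$ on $S_m$. For $1\le j\le m$, set
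$$u_j(m)=\max_{E}\min_{t\in E\setminus\{0\}}\frac{\|\sigma t\|_\mu^2}{\|t\|_\mu^2},\qquad g_j(m)=\max_{E}\min_{t\in E\setminus\{0\}}\frac{\|t\|_\mu^2}{\|t/\sigma\|_\mu^2},$$
where $E$ ranges over the $j$-dimensional subspaces of $S_m$. Put
$$V_m=\sum_{j\le m}u_j(m),\qquad G_m=\sum_{j\le m}g_j(m),\qquad V_0=0.$$

These are the traces of Section 1, and $u_1(m)$ is the operator norm in the penalty of [CG]. We allow $\|t/\sigma\|_\mu=\infty$. The nonzero $g_j(m)$ are then the generalized eigenvalues on
$$S_m^0=\{t\in S_m:\|t/\sigma\|_\mu<\infty\}.$$
The Cauchy–Schwarz inequality gives $g_j(m)\le u_j(m)$.

For the empirical design, these quantities have an exact statistical meaning, conditionally on the $X_i$. The ordinary least squares estimator $\hat b_m$ has $\|\cdot\|_n^2$-risk
$$\inf_{t\in S_m}\|b-t\|_n^2+V_m/n.$$
By the Gauss–Markov theorem, every weighted least squares estimator on $S_m$, with weights depending only on the design, has risk at least $\inf_{t\in S_m}\|b-t\|_n^2+G_m/n$. For Gaussian noise, $G_m/n$ is the minimax risk over $b\in S_m$ among all estimators.

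### 2.2. The exact constant

For an integer $d\ge0$, let $K_d\in[1,\infty]$ be the infimum of the numbers $K\ge1$ with the following property. For every $u>0$, there is a polynomial $Q$, nonnegative on $\mathbb R$ and of degree at most $2d$, such that
$$\sigma^2(x)+\frac{Q(x)}{\sigma^2(x)}\le u+\frac{K\,Q(x)}{u}\qquad\text{for all }x\in A. \tag{3}$$
This definition involves neither a design nor a dimension.

**Theorem 2.1.** *Under (A0), for every $d\ge0$,*
$$\sup_{\mu}\ \sup_{1\le j\le m}\ \frac{u_j(m)}{g_j(m+d)}=K_d.$$
*The supremum is unchanged if it is restricted to $m=j=1$ and finitely supported designs. Consequently, $T_d:=\sup_\mu\sup_{m\ge1}V_m/G_{m+d}$ satisfies*
$$K_d/(d+1)\le T_d\le K_d.$$

For $d=0$ one recovers the Kantorovich constant. For $d\ge1$, the constant can be one even though $\sigma$ is unbounded.

**Corollary 2.2.** *Let $d\ge1$ and $\sigma(x)=h(|x|)$, where $h$ is nondecreasing on $[0,\infty)$ and $h(r)/r^d$ is nonincreasing on $(0,\infty)$. Then $K_d=1$. Hence, for every design and every $m>d$,*
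$$V_{m-d}\le G_m\le V_m,\qquad\text{and}\qquad \sum_{\ell=d+1}^m\log\frac{V_\ell}{G_\ell}\le d\log\frac{V_m}{V_1}.$$

Thus weighting gains a factor $1+\eta$ in at most $d+d\log(V_m/V_1)/\log(1+\eta)$ of the first $m$ dimensions, whatever the design.

### 2.3. The loss that no shift removes

We use the following assumption.

**(A1)** $A$ is a closed interval, and $\sigma$ and $1/\sigma$ are bounded on its bounded subsets. If $A$ is unbounded, then $\sigma(x)=h(|x|)$ for large $|x|$, where $h$ is nondecreasing and tends to infinity.

Define the local oscillation
$$\kappa=\lim_{\delta\downarrow0}\ \sup\Big\{\frac{\sigma^2(y)}{\sigma^2(x)}:\ x,y\in A,\ |x-y|\le\delta(1+|x|+|y|)\Big\}\in[1,\infty].$$

**Theorem 2.3.** *Under (A0) and (A1), we have $\psi(\kappa)\le T_d\le K_d$ for every $d$, where $\psi(\infty)=\infty$. Moreover,*
$$\lim_{d\to\infty}T_d=\lim_{d\to\infty}K_d=\frac{(1+\kappa)^2}{4\kappa}.$$

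For unbounded $A$, $\kappa$ is finite exactly when $\limsup_{r\to\infty}h(2r)/h(r)<\infty$. Under (A1), this doubling condition is therefore necessary and sufficient for a bound $V_m\le CG_{m+d}$ that is uniform in the design and in $m$.

## 3. Minimax risk

We now allow arbitrary estimators, which may depend on $f$ and $\sigma$. Take $\mu=f\,dx$, with $\|t\|_f+\|\sigma t\|_f<\infty$ on every $S_m$. Let $\Pi_\ell$ be the $\mathbb L^2(f)$-projection on $S_\ell$. For $s,R>0$, put $\rho_\ell=R(\ell\vee1)^{-s}$ and
$$W=\{b:\ \|b-\Pi_\ell b\|_f^2\le\rho_\ell\text{ for all }\ell\ge0\}.$$
This is the class $W_f^s(A,R)$ of [CG] with the additional constraint $\|b\|_f^2\le R$. Lower bounds on $W$ therefore apply to their class. Set
$$\mathcal R_n=\inf_T\sup_{b\in W}\mathbb E\|T-b\|_f^2,\qquad B_n=\inf_{m\ge0}\Big(\rho_m+\frac{V_m}n\Big).$$
The quantity $B_n$ is the bias-variance compromise of Proposition 2.3 in [CG], without its numerical factors and remainder.

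**Proposition 3.1.** *Assume that $\varepsilon_1\sim\mathcal N(0,1)$ and $K_d<\infty$. For every density $f$ as above and all $n,s,R$,*
$$\mathcal R_n\ge\frac{B_n}{384\,(d+2)^sK_d}.$$

For the exact constant we need two more assumptions.

**(A2)** $\lim_dK_d=1$, $V_m\sim vm^\beta$ for some $v,\beta>0$, and $u_1(m)=o(V_m)$.

**(A3)** $\mathbb E\sigma^2(X_1)<\infty$ and $(\varphi_j)$ is orthonormal in $\mathbb L^2(A,dx)$. With $L(m)=\sup_A\sum_{j<m}\varphi_j^2$, we have $L(m)(\|\Psi_m^{-1}\|_{\rm op}\vee1)=O(m^\zeta)$ for some $\zeta<s+\beta$.

Assumption (A3) ensures the stability condition of [CG] at the relevant dimensions. Put
$$\alpha=\frac\beta{s+\beta},\qquad M=\Big(\frac{sRn}{\beta v}\Big)^{1/(s+\beta)},\qquad r_n=\frac{vM^\beta}n,\qquad N=\lceil M\log n\rceil.$$
Let $\lambda(y)=1/(1+y^{s+\beta})$ and $\lambda_j=\lambda(j/M)\mathbf 1_{j<N}$. With $\widehat\Psi_N$ the empirical version of $\Psi_N$, define
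$$\bar b=\mathbf 1_{\{\widehat\Psi_N\succeq n^{-1}\mathrm{Id}\}}\sum_{m=1}^N(\lambda_{m-1}-\lambda_m)\,\hat b_m.$$
This is a truncated average of unweighted estimators. It depends on $(f,\sigma)$ only through $(v,\beta)$.

**Theorem 3.2.** *Assume (A2) and $\varepsilon_1\sim\mathcal N(0,1)$. Then*
$$\liminf_n\frac{\mathcal R_n}{r_n}\ge\frac{\pi\alpha}{\sin\pi\alpha}.$$
*If (A3) also holds, then*
$$\mathcal R_n\sim\sup_{b\in W}\mathbb E\|\bar b-b\|_f^2\sim\frac{\pi\alpha}{\sin\pi\alpha}\Big(\frac{sR}\beta\Big)^{\alpha}\Big(\frac vn\Big)^{1-\alpha},$$
*and*
$$\lim_n\frac{\mathcal R_n}{B_n}=\frac{\pi\alpha(1-\alpha)}{\sin\pi\alpha}\in\Big[\frac\pi4,1\Big).$$

Under these assumptions, no estimator asymptotically improves $B_n$ by more than a factor $\pi/4$. All the available improvement is obtained by averaging over dimensions, without weighting the observations.

## 4. Examples

Take $A=\mathbb R$ or $\mathbb R^+$, with the origin removed if $\sigma$ vanishes there.

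- Let $\sigma^2(x)=c_\sigma(a+x^2)^\gamma$, with $a\ge0$ and $c_\sigma,\gamma>0$. Corollary 2.2 gives $K_d=1$ for $d\ge\gamma$, which proves (2). For $d<\gamma$ we have $K_d=T_d=\infty$, because (3) forces $\sigma^2\le u+KQ/u$. The necessary shift is thus exactly $\lceil\gamma\rceil$.
- If $\sigma^2(x)=(1+x^2)(1+3\cdot\mathbf 1_{[1,2]}(x))$, then $\kappa=4$ and $T_d\to25/16$.
- If $\sigma(x)=\exp(|x|^a)$ with $a>0$, then $T_d=\infty$ for all $d$.

The next result identifies $V_m$ for the Hermite basis and the heavy-tailed designs discussed in Section 3 of [CG].

**Proposition 4.1.** *Take the Hermite basis and $\sigma^2(x)=c_\sigma(a+x^2)^\gamma$ as above. Suppose that $f$ is bounded and $f(x)\ge c(1+x^2)^{-k}$ for some $c,k>0$. Then (A2) holds with*
$$\beta=1+\gamma,\qquad v=c_\sigma\,\frac{2^\gamma\,\Gamma(\gamma+1/2)}{\sqrt\pi\,\Gamma(\gamma+2)}.$$
*If moreover $\mathbb E|X_1|^{2\gamma}<\infty$ and $s>k-\gamma$, then (A3) holds.*

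For these designs, $V_m$ is superlinear and its leading constant does not depend on $f$. For instance, with $\sigma^2(x)=1+x^2$, Gaussian noise, $\mathbb EX_1^2<\infty$ and $s>k-1$,
$$\mathcal R_n\sim\frac{\pi\,(sR)^{2/(s+2)}}{(s+2)\sin\big(2\pi/(s+2)\big)}\;n^{-s/(s+2)}.$$

## 5. Concluding remarks

For variance functions of regular polynomial growth, the variance term of [CG] is optimal up to a fixed shift of the dimension, for every design. Within the class (A1), weighting can keep an advantage after every shift only if $\sigma$ jumps, at a finite point or on the logarithmic scale at infinity.

Section 2 and Proposition 3.1 need no stability condition. The upper bound of Theorem 3.2 does, and we do not claim that $B_n$ is attainable without it. The estimator $\bar b$ is not adaptive. The restriction to one covariate comes from the factorization $Q=|q|^2$ of nonnegative polynomials.

## 6. Proofs

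The extremal designs below are finitely supported. By (A0), each atom can be spread over a set of positive measure on which $x$ and $\sigma(x)$ are almost constant, and all Gram matrices then converge. Hence the lower bounds on the suprema in Section 2 also hold for designs with a density.

### 6.1. Proof of Theorem 2.1

The direct part multiplies test functions by a polynomial, a classical device for orthogonal polynomials (see Szegő, 1975). The converse is a separation argument in the spirit of Elfving (1952).

*Direct part.* Let $K$ have property (3). Put $\nu=w^2\mu$ and fix $0<u<u_j(m)$. There is a $j$-dimensional space $E$ of polynomials of degree less than $m$ such that
$$\int(\sigma^2-u)|p|^2\,d\nu>0\qquad\text{for }p\in E\setminus\{0\}. \tag{4}$$
The same holds on the complexification $E_{\mathbb C}$.

Take $Q$ as in (3). It is not identically zero, since otherwise $\sigma^2\le u$ on $A$, contradicting (4). Write $Q=|q|^2$ on $\mathbb R$, where $q$ is a complex polynomial of degree at most $d$. Multiplying (3) by $|p|^2$, integrating and using (4), we get
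$$\int\frac{|qp|^2}{\sigma^2}\,d\nu\le\frac Ku\int|qp|^2\,d\nu<\infty,\qquad p\in E_{\mathbb C}.$$
The space $wqE_{\mathbb C}$ has complex dimension $j$ and lies in the complexification of $S^0_{m+d}$. The Courant–Fischer formula for Hermitian forms gives $g_j(m+d)\ge u/K$. Letting $u\uparrow u_j(m)$ and $K\downarrow K_d$ shows that the supremum is at most $K_d$.

*Converse.* Let $K^*$ be the supremum of $u_1(1)/g_1(d+1)$ over finitely supported designs. On a design with $d+1$ atoms, $g_1(d+1)$ is the largest value of $\sigma^2$ at these atoms. Concentrating the mass on a maximizing atom shows that $K^*\ge1$.

Suppose that $K^*<K<\infty$. We prove that $K$ has property (3). Fix $u>0$ and put
$$a=K/u-\sigma^{-2},\qquad c=\sigma^2-u,$$
so that (3) reads $aQ\ge c$ on $A$. Let $\mathcal C$ be the closed convex cone of nonnegative polynomials of degree at most $2d$.

First suppose that $\{a<0\}$ is nonempty. By (A0), it contains a set $F_0$ of $2d+1$ points. The constraints at $F_0$ bound $Q$ at these points, so they define a compact subset of $\mathcal C$. If (3) has no solution, compactness gives a finite set $F\supset F_0$ on which it already has none.

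The convex cone
$$\mathcal D=\big\{(a(x)Q(x)-z_x)_{x\in F}:\ Q\in\mathcal C,\ z\in[0,\infty)^F\big\}$$
is closed. Indeed, along a convergent sequence, the coordinates in $F_0$ bound $Q$, and then $z$ is bounded too. Since $(c(x))_{x\in F}\notin\mathcal D$, separation gives $\nu\in[0,\infty)^F$ with
$$\int c\,d\nu>0,\qquad \int aQ\,d\nu\le0\quad\text{for all }Q\in\mathcal C.$$
Adding a small mass at each point of $F_0$ preserves both properties. We may thus assume that $\nu$ has at least $d+1$ atoms.

For the design $\mu\propto w^{-2}\nu$, the first property says that $u_1(1)>u$. The second, applied to $Q=q^2$ with $\deg q\le d$, says that $g_1(d+1)\le u/K$. This contradicts $K>K^*$, so (3) has a solution.

Now suppose that $a\ge0$ on $A$. Choose $u'>K\inf\sigma^2$. The first case provides a solution $Q'$ at level $u'$, and so $\sigma^2\le P:=u'+KQ'/u'$. Where $c>0$, we have $a\ge(K-1)/u$. Therefore $Q=uP/(K-1)$ solves (3) at level $u$.

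This proves $K_d\le K^*$. Finally, summing over $j\le m$ gives $T_d\le K_d$, and $G_{d+1}\le(d+1)g_1(d+1)$ gives $T_d\ge K^*/(d+1)$. $\square$

### 6.2. Proof of Corollary 2.2

For $K=1$, inequality (3) is equivalent to
$$(\sigma^2-u)(Q-u\sigma^2)\ge0.$$
If $\sigma^2\ge u$ on $A$, take $Q=uh^2(1)(1+x^{2d})$.

Otherwise, (A0) shows that $\{\sigma^2<u\}$ contains a nonzero point. Whenever $x\ne0$ and $\sigma^2(x)<u<\sigma^2(y)$, we have $|x|<|y|$, and so $\sigma^2(y)/y^{2d}\le\sigma^2(x)/x^{2d}$. Hence
$$c=\sup\{\sigma^2(y)/y^{2d}:\sigma^2(y)>u\}$$
is finite, with $\sup\emptyset=0$, and $Q=ucx^{2d}$ works. Thus $K_d=1$.

The last claim follows by telescoping $\log(V_\ell/G_\ell)\le\log V_\ell-\log V_{\ell-d}$, since $V_\ell$ is nondecreasing. $\square$

### 6.3. Proof of Theorem 2.3

**Lemma 6.1.** *Let $\kappa'\ge1$. Suppose that for every $u>0$ there is a real polynomial $\tau$ of degree at most $d$ with*
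$$|\tau|\le\sigma^2\ \text{ on }\{\sigma^2<u\},\qquad |\tau|\ge\sigma^2/\kappa'\ \text{ on }\{\sigma^2>u\}. \tag{5}$$
*Then $K_d\le\psi(\kappa')$.*

*Proof.* Let $K=\psi(\kappa')$. At a fixed $x$, the affine function $F(Q)=u-\sigma^2+Q(K/u-\sigma^{-2})$ satisfies
$$F(\kappa'\sigma^4)=u\Big(1-\frac{(1+\kappa')\sigma^2}{2u}\Big)^2,\qquad F(\sigma^4/\kappa')=u\Big(1-\frac{(1+\kappa')\sigma^2}{2\kappa'u}\Big)^2.$$
Take $Q=\kappa'\tau^2$. If $\sigma^2<u$, then $F(0)>0$ and $0\le Q\le\kappa'\sigma^4$. If $\sigma^2>u$, then $F$ is increasing and $Q\ge\sigma^4/\kappa'$. If $\sigma^2=u$, then $F(Q)=Q(K-1)/u$. In each case $F(Q)\ge0$, which is (3). $\square$

When $A$ is unbounded, we may assume by reflection that it contains $[x_0,\infty)$, with $x_0\ge1$ and $\sigma(x)=h(|x|)$ for $|x|\ge x_0$.

**Step 1: upper bound.** Let $\kappa<\kappa''<\kappa'<\infty$. Choose $\delta>0$ such that the supremum defining $\kappa$ is at most $\kappa''$. We construct polynomials satisfying (5) whose degrees are bounded independently of $u$.

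Let $I\subset A$ be a compact interval. Take a continuous partition of unity $(\chi_i)$ subordinate to a finite cover of $I$ by relatively open intervals $I_i$ of length at most $\delta$. The positive continuous function $\tau_0=\sum_i\chi_i\inf_{I_i}\sigma^2$ satisfies $\tau_0\le\sigma^2\le\kappa''\tau_0$. Approximating $(\kappa''/\kappa')^{1/2}\tau_0$ uniformly, we obtain a polynomial $p$ and $\eta>0$ with
$$\sigma^2/\kappa'\le p\le\sigma^2-\eta\quad\text{on }I. \tag{6}$$
If $A$ is compact, take $I=A$ and $\tau=p$.

Let $A$ be unbounded. Choose an integer $d_0$ with $(1+\delta)^{d_0}\ge\kappa'$. Iterating $h^2((1+\delta)r)\le\kappa'h^2(r)$ gives
$$h^2(r')\le\kappa'(r'/r)^{d_0}h^2(r),\qquad x_0\le r\le r'.$$
Put $d_1=d_0+1$. Then $\sigma^2(y)/|y|^{d_1}\to0$ as $|y|\to\infty$, while $\inf_A\sigma>0$. Hence there is $x_1\ge x_0$ such that
$$\sigma^2(y)|x|^{d_1}\le\kappa'\sigma^2(x)|y|^{d_1}\qquad(x,y\in A,\ |x|\le|y|,\ |y|\ge x_1). \tag{7}$$
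Let $\bar u=\sup\{\sigma^2(x):x\in A,\ |x|\le x_1\}$.

If $u\ge\bar u$ and $\sigma^2(x)<u<\sigma^2(y)$, then $|y|>x_1$ and $|x|<|y|$. By (7), condition (5) holds for
$$\tau(x)=x^{d_1}\sup_{\sigma^2(y)>u}\frac{\sigma^2(y)}{\kappa'|y|^{d_1}}.$$

One polynomial serves for all $u<\bar u$. Choose $r>x_0$ with $\sigma^2>\bar u$ outside $[-r,r]$. Take $p$ from (6) for $I=A\cap[-3r,3r]$, and put $\tau(x)=p(x)+(x/(2r))^{2\ell}$. For large $\ell$, the added term is at most $\eta$ on $[-r,r]$. It also exceeds $|p|+\sigma^2$ outside $[-3r,3r]$, since $\sigma$ has polynomial growth. Thus $\tau\ge\sigma^2/\kappa'$ on $A$ and $\tau\le\sigma^2$ on $A\cap[-r,r]$, which implies (5).

Lemma 6.1 gives $K_d\le\psi(\kappa')$ for all large $d$. Let $\kappa'\downarrow\kappa$.

**Step 2: lower bound for $\kappa=\infty$.** By (A1), $A$ is unbounded and $h(2r)/h(r)\to\infty$ along some sequence $r\to\infty$. Suppose that a finite $K$ has property (3), and take $u=h^2(2r)/2$. Far along the sequence, $h^2(r)\le u/(2K)$. Then (3) gives
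$$Q\le2uh^2(r)\ \text{ on }[r/2,r],\qquad Q(2r)\ge u^2/K.$$
By scaling and equivalence of norms, $Q(2r)\le C_d\max_{[r/2,r]}Q$. This bounds $h^2(2r)/h^2(r)$ by $4KC_d$, a contradiction. So $K_d=\infty$, and $T_d=\infty$ by Theorem 2.1.

**Step 3: lower bound for $\kappa<\infty$.** We use a design spread over many scales, an idea suggested by the inhomogeneous chains of Vitagliano *et al.* (2010).

Fix $m$ and put $J=2(m+d)$. We claim that for every $\Lambda\ge2$ there are $c\in\mathbb R$, $a>0$ and points $c+t_1,\dots,c+t_J\in A$ such that $t_i\neq0$ and
$$|t_{i+1}|\ge\Lambda|t_i|,\qquad \Big|\frac{\sigma^2(c+t_i)}a-\kappa_i\Big|\le\frac1\Lambda, \tag{8}$$
where $\kappa_i=1$ for odd $i$ and $\kappa_i=\kappa$ for even $i$.

Take $y_k,z_k\in A$ with $|y_k-z_k|=o(1+|y_k|+|z_k|)$ and $\sigma^2(z_k)/\sigma^2(y_k)\to\kappa$. If $\kappa=1$, take both sequences equal to the same constant.

Suppose that $(y_k)$ has a bounded subsequence. We may assume that $y_k,z_k\to c$ and $\sigma^2(y_k)\to a\in(0,\infty)$. By (A0), we may also assume that $y_k,z_k\ne c$. Choose $c+t_J,c+t_{J-1},\dots$ alternately from $(z_k)$ and $(y_k)$, with indices increasing fast enough. This gives (8).

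Otherwise $\kappa>1$, and after extraction and reflection we have $y_k\to\infty$, $z_k>y_k$ and $z_k/y_k\to1$. Put
$$c=y_k,\qquad a=\sigma^2(y_k),\qquad t_i=(-\Lambda)^i(z_k-y_k).$$
For large $k$, monotonicity gives $\sigma^2(c+t_i)\le\sigma^2(y_k)$ for odd $i$, and $\sigma^2(c+t_i)\ge\sigma^2(z_k)$ for even $i$. All these points equal $y_k(1+o(1))$. The ratio of the variances at any two of them, including $y_k$ and $z_k$, is therefore at most $\kappa+o(1)$. This gives (8) for large $k$.

Now assign to the points $c+t_i$ the masses
$$\nu_1=1,\qquad \nu_{i+1}=\nu_i\,|t_i/t_{i+1}|^{\,i-1},$$
and take $\mu\propto w^{-2}\nu$. For $0\le\ell<m+d$,
$$\frac{\nu_{i+1}t_{i+1}^{2\ell}}{\nu_it_i^{2\ell}}=\Big|\frac{t_{i+1}}{t_i}\Big|^{2\ell+1-i}.$$
This ratio is at least $\Lambda$ for $i\le2\ell$, equals one for $i=2\ell+1$, and is at most $1/\Lambda$ afterwards. As $\Lambda\to\infty$, the normalized function $w(x)(x-c)^\ell$ therefore puts half of its squared norm on each of the atoms $2\ell+1$ and $2\ell+2$, and none elsewhere.

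In this normalized basis, the Gram matrices with weights $1$, $\sigma^2/a$ and $a/\sigma^2$ converge respectively to
$$\mathrm{Id},\qquad \frac{1+\kappa}2\,\mathrm{Id},\qquad \frac{1+\kappa^{-1}}2\,\mathrm{Id}.$$
Hence $V_m/G_{m+d}\to\psi(\kappa)\,m/(m+d)$. Letting $m\to\infty$ gives $T_d\ge\psi(\kappa)$. $\square$

### 6.4. Proof of Proposition 3.1

Equip the nested spaces $S_m^0$ with the norm $\|t/\sigma\|_f$. Their dimensions increase by zero or one at each step. Let $e_j\in S^0_{j+1}$ be a unit vector orthogonal to $S_j^0$, or $e_j=0$ if there is none. The nonzero eigenvalues of $(\langle e_i,e_j\rangle_f)_{i,j<m}$ are the nonzero $g_j(m)$, so
$$G_m=\sum_{j<m}\|e_j\|_f^2.$$
The next lemma is a standard Gaussian prior argument; compare Mourtada (2022).

**Lemma 6.2.** *Let $b=\sum_{j<m}\xi_je_j$ with independent $\xi_j\sim\mathcal N(0,a_j/n)$, and let the noise be Gaussian. For every estimator $T$, with the expectation also taken over $b$,*
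$$\mathbb E\|T-b\|_f^2\ge\frac1n\sum_{j<m}\frac{a_j}{1+a_j}\|e_j\|_f^2.$$
*Moreover,*
$$\mathbb E\|b\|_f^4\le3\big(\mathbb E\|b\|_f^2\big)^2,\qquad \mathrm{Var}\,\|b\|_f^2\le\frac{2u_1(m)\max_ja_j}n\,\mathbb E\|b\|_f^2.$$

*Proof.* Discard the indices with $a_j=0$ or $e_j=0$. Let $D=\mathrm{diag}(a_j)$ and $e=(e_j)_j$. The posterior covariance of $\xi$ is
$$\Big(nD^{-1}+\sum_{i=1}^n\sigma^{-2}(X_i)\,e(X_i)e(X_i)'\Big)^{-1}.$$
By operator convexity of the inverse, its expectation dominates $n^{-1}(D^{-1}+\mathrm{Id})^{-1}$. Taking the trace against $(\langle e_i,e_j\rangle_f)$ gives the first claim.

The variable $\|b\|_f^2$ is a combination of independent $\chi_1^2$ variables with coefficients in $[0,g_1(m)\max_j a_j/n]$. Since $g_1(m)\le u_1(m)$, the other claims follow. $\square$

Let $m_*$ be the least $m\ge1$ with $V_m/n\ge\rho_m$. Then $B_n\le2\rho_{m_*-1}$. For $m=m_*+d$, Theorem 2.1 gives $G_m/n\ge\rho_m/K_d$. We can therefore take all $a_j$, $j<m$, equal to a number in $(0,1]$ such that
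$$\mathbb E\|b\|_f^2=z:=\frac{\rho_m}{48K_d}.$$

The ball $\mathcal B=\{b\in S_m:\|b\|_f^2\le\rho_m\}$ is contained in $W$. Projecting $T$ on $\mathcal B$ does not increase its loss at any point of $\mathcal B$, so we may assume that $T\in\mathcal B$. For $b\notin\mathcal B$, we then have $\|T-b\|_f^2\le4\|b\|_f^4/\rho_m$. Lemma 6.2 yields
$$\mathcal R_n\ge\frac z2-\frac{12z^2}{\rho_m}\ge\frac z4.$$
We conclude with $\rho_m\ge(d+2)^{-s}\rho_{m_*-1}$. $\square$

### 6.5. Proof of Theorem 3.2

We use repeatedly the identities
$$sRM^{-s}=\beta r_n,\qquad \int_0^\infty\lambda(y)\,\beta y^{\beta-1}dy=\frac{\pi\alpha}{\sin\pi\alpha}. \tag{9}$$

**Lower bound.** We apply the method of Pinsker (1980) in the basis $(e_j)$. Since $V_{m-d}/K_d\le G_m\le V_m$ for each $d$, (A2) gives $G_m\sim vm^\beta$. Therefore
$$\frac1{vM^\beta}\sum_j\|e_j\|_f^2\,\delta_{j/M}\longrightarrow\beta y^{\beta-1}dy \tag{10}$$
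weakly on bounded intervals.

Fix $\eta\in(0,1)$. Take the prior of Lemma 6.2 with $a_j=a(j/M)$, where
$$a(y)=(1-\eta)\,y^{-s-\beta}\,\mathbf 1_{[\eta,1/\eta]}(y).$$
For $y\ge\eta$, set $Z(y)=\|\sum_{j\ge yM}\xi_je_j\|_f^2$. By (9) and (10),
$$\mathbb EZ(y)\le(1-\eta+o(1))\,R(yM)^{-s}.$$
Lemma 6.2 and $u_1(m)=o(V_m)$ give $\mathrm{Var}\,Z(y)=o(r_n^2)$.

Choose a grid $\eta=y_0<\dots<y_I$ with $y_I>1/\eta$ and $(y_i/y_{i+1})^s\ge1-\eta/2$. By Chebyshev's inequality, with probability tending to one,
$$Z(y_i)\le R(y_{i+1}M)^{-s}\qquad\text{for all }i<I.$$
For $\ell\ge y_iM$ we have $\|b-\Pi_\ell b\|_f^2\le Z(y_i)$, because $e_j\in S_{j+1}$. Also $\|b\|_f^2=Z(y_0)$ and $Z(y_I)=0$. Hence, with probability tending to one, $b$ belongs to the closed convex set
$$W'=W\cap\{\|b\|_f^2\le R(\eta M)^{-s}\}.$$

We may restrict attention to estimators with values in $W'$. For these, $\mathbb E\|T-b\|_f^4=O(r_n^2)$ uniformly in $T$. The event $\{b\notin W'\}$ thus contributes $o(r_n)$ to the Bayes risk. Lemma 6.2 and (10) give
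$$\liminf_n\frac{\mathcal R_n}{r_n}\ge\int_0^\infty\frac{a(y)}{1+a(y)}\,\beta y^{\beta-1}dy.$$
Let $\eta\downarrow0$ and use (9).

**Upper bound.** Let $(p_j)$ be the $\mathbb L^2(f)$-orthonormal sequence adapted to $(S_m)$. Let $\widehat\Gamma_m$ be the empirical Gram matrix of $p_0,\dots,p_{m-1}$. By (A3), there is $\eta\in(0,1)$ such that, for large $n$,
$$\sup_A\sum_{j<N}p_j^2\le H:=L(N)(\|\Psi_N^{-1}\|_{\rm op}\vee1)\le n^{1-\eta}.$$
As in Cohen *et al.* (2013) and [CG], we isolate the event on which the two norms are close. Put $\delta=n^{-\eta/3}$ and $\Omega=\{\|\widehat\Gamma_N-\mathrm{Id}\|_{\rm op}\le\delta\}$.

*Outside $\Omega$.* The first observation contributes at most $H/n\le\delta/2$ to $\|\widehat\Gamma_N-\mathrm{Id}\|_{\rm op}$. Applying Theorem 7.1 to the others gives
$$\mathbb P(\Omega^c\mid X_1)\le\epsilon_n:=2N\exp\Big(-\frac{(n-1)\delta^2}{12H}\Big),$$
and $\epsilon_n$ decays faster than every power of $n$. The truncation ensures that
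$$\|\bar b\|_f^2\le nL(N)\|\bar b\|_n^2\le L(N)\sum_iY_i^2.$$
Consequently, uniformly on $W$,
$$\mathbb E\big[\|\bar b-b\|_f^2\mathbf 1_{\Omega^c}\big]\le2\big[R+nL(N)(R+\mathbb E\sigma^2(X_1))\big]\epsilon_n=o(r_n).$$

*On $\Omega$.* For large $n$ the truncation is inactive, since $\|\Psi_N^{-1}\|_{\rm op}\le H/L(1)=o(n)$. Identify functions with their coefficients in $(p_j)$. Then $\hat b_m-\Pi_mb=\widehat\Gamma_m^{-1}(Z_m+D_m)$, where
$$Z_m=\Big(\frac1n\sum_i\sigma(X_i)\varepsilon_ip_j(X_i)\Big)_{j<m},\qquad D_m=\big(\langle b-\Pi_mb,p_j\rangle_n\big)_{j<m}.$$
Both vectors are centered, with $\mathbb E|Z_m|^2=V_m/n$ and $\mathbb E|D_m|^2\le H\rho_m/n$. On $\Omega$, the estimator $\hat b_m$ differs from $\Pi_mb+Z_m$ by at most $2\delta|Z_m|+2|D_m|$ in norm.

Put $c_m=\lambda_{m-1}-\lambda_m$. These weights are nonnegative, sum to one, and satisfy $c_m\le Cm^{s+\beta-1}M^{-s-\beta}$ for $m\le M$. Hence $\sum_mc_m\sqrt{\rho_m}=O(M^{-s/2})$. With $b^\circ=\sum_mc_m(\Pi_mb+Z_m)$, Minkowski's inequality gives, uniformly on $W$,
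$$\mathbb E^{1/2}\big[\|\bar b-b^\circ\|_f^2\mathbf 1_\Omega\big]\le2\delta\sqrt{V_N/n}+2\sqrt{H/n}\sum_mc_m\sqrt{\rho_m}=o(\sqrt{r_n}).$$

*The main term.* With $\theta_j=\langle b,p_j\rangle_f$,
$$\mathbb E\|b^\circ-b\|_f^2=\sum_j(1-\lambda_j)^2\theta_j^2+\frac1n\sum_j\lambda_j^2(V_{j+1}-V_j).$$
By summation by parts, the first sum is at most
$$\sum_{\ell=1}^N\big[(1-\lambda_\ell)^2-(1-\lambda_{\ell-1})^2\big]\rho_\ell\le RM^{-s}\int_0^\infty y^{-s}\,d\big[(1-\lambda)^2\big](y)+RN^{-s}.$$
The second sum equals $n^{-1}\int_0^\infty V_{\lceil yM\rceil\wedge N}\,d[-\lambda^2](y)$. By dominated convergence, it is equivalent to $r_n\int_0^\infty y^\beta\,d[-\lambda^2](y)$. Integrating by parts and using (9), we obtain
$$\limsup_n\ r_n^{-1}\sup_{b\in W}\mathbb E\|\bar b-b\|_f^2\le\beta\int_0^\infty\big[(1-\lambda)^2y^{-s-1}+\lambda^2y^{\beta-1}\big]dy=\frac{\pi\alpha}{\sin\pi\alpha},$$
because the bracket equals $\lambda(y)y^{\beta-1}$.

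Finally, $B_n\sim RM^{-s}+r_n=r_n/(1-\alpha)$. The range of the limit follows from $\pi\alpha(1-\alpha)<\sin\pi\alpha\le4\alpha(1-\alpha)$ on $(0,1)$. $\square$

### 6.6. Proof of Proposition 4.1

Let $\|\cdot\|$ be the norm of $\mathbb L^2(dx)$. The Hermite recurrence gives $\|xt\|^2\le2m\|t\|^2$ on $S_m$. By Jensen's inequality,
$$\|t\|_f^2\ge c(1+2m)^{-k}\|t\|^2,\qquad t\in S_m.$$
Thus $\|\Psi_m^{-1}\|_{\rm op}=O(m^k)$. The Hermite functions are uniformly bounded, so $L(m)=O(m)$. The claim about (A3) follows, with $\zeta=k+1$, once we know that $\beta=1+\gamma$.

Iterating the recurrence bound gives $\|x^mt\|^2\le(4m)^m\|t\|^2$. For $m\ge\gamma$ and $t\in S_m$, it follows that
$$\int_{|x|>4\sqrt m}\sigma^2t^2f\le C(16m)^{\gamma-m}(4m)^m\|t\|^2\le C'm^{\gamma+k}4^{-m}\|t\|_f^2. \tag{11}$$
In particular, $u_1(m)=O(m^\gamma)$.

Let $P_f$ be the probability on $\{x_1<\dots<x_m\}$ with density proportional to
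$$\prod_{i<j}(x_j-x_i)^2\prod_ie^{-x_i^2}f(x_i).$$
Expanding the Vandermonde determinant in orthonormal polynomials shows that its mean empirical measure is $\pi_m^f=m^{-1}\sum_{j<m}p_j^2f\,dx$. Thus $V_m=m\int\sigma^2d\pi_m^f$.

Define $P_1$ and $\pi_m^1$ by replacing $f$ with $1$. Then $P_1$ is the eigenvalue law of the Gaussian unitary ensemble. By Wigner's theorem (see Anderson *et al.*, 2010), the image of $\pi_m^1$ under $x\mapsto x/\sqrt{2m}$ converges weakly to $(2/\pi)\sqrt{1-y^2}\,dy$ on $[-1,1]$.

The density of $P_f$ with respect to $P_1$ is proportional to $\prod_if(x_i)$. By Jensen's inequality,
$$\mathrm{KL}(P_f\,|\,P_1)\le m\log\|f\|_\infty-m\int\log f\,d\pi_m^1\le m\log\frac{\|f\|_\infty}c+km\log(1+2m).$$
Theorem 7.2 provides a coupling of $P_f$ and $P_1$ with $\mathbb E\sum_i|x_i-x_i'|^2=O(m\log m)$. Choosing $i$ uniformly gives $W_2^2(\pi_m^f,\pi_m^1)=O(\log m)$. The rescaled measures therefore have the same limit.

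By (11), the region $|x|>4\sqrt m$ contributes $o(1)$ to $V_m$. On the remaining region, $\sigma^2(\sqrt{2m}\,y)/(2m)^\gamma\to c_\sigma|y|^{2\gamma}$ uniformly. Therefore
$$V_m\sim c_\sigma\,m(2m)^\gamma\,\frac2\pi\int_{-1}^1|y|^{2\gamma}\sqrt{1-y^2}\,dy=vm^{1+\gamma}.$$
Together with Corollary 2.2, this proves (A2). $\square$

## 7. Theoretical tools

**Theorem 7.1** (matrix Chernoff inequality; Tropp, 2012). *Let $U_1,\dots,U_n$ be i.i.d. positive semidefinite $N\times N$ matrices with mean $\mathrm{Id}$ and norm at most $H$. For $0<\delta\le1$,*
$$\mathbb P\Big(\Big\|\frac1n\sum_iU_i-\mathrm{Id}\Big\|_{\rm op}>\delta\Big)\le2N\exp\Big(-\frac{n\delta^2}{3H}\Big).$$

**Theorem 7.2** (transportation inequality; Bobkov and Ledoux, 2000). *Let $P$ have density $e^{-U}$ on an open convex subset of $\mathbb R^m$, with $U(x)-|x|^2$ convex. Then $W_2^2(P',P)\le\mathrm{KL}(P'\,|\,P)$ for every probability $P'$, where $W_2$ is the quadratic Wasserstein distance.*
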